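# The smoothness threshold 1 + n/2 for finite reduction of regular local solutions in almost every semi-infinite optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng and Ng showed that a local solution of a subsmooth semi-infinite problem in $\mathbb R^n$ which is regular, in the Mangasarian–Fromovitz sense, is a Karush–Kuhn–Tucker point of a subproblem with $n+1$ constraints. We ask when, for almost all data, it is a local *solution* of a finite subproblem. Let $n\ge2$, let the objective be $C^2$, and let the constraint functions depend continuously, in the $C^s$ norm on each ball, on an index in a compact space. If $s\ge1+n/2$, then for a prevalent continuous right-hand side and almost every linear perturbation of the objective, every regular local solution is a strict local solution of a subproblem with at most $n+1$ constraints. For concave data it is also a sharp minimum. We construct examples with a linear objective in which finite reduction fails on a non-shy set of right-hand sides, for all $s<1+n/2$. When $n\ge3$ their constraints are concave, so the threshold is then exact for sharp minima too.

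**Keywords** Semi-infinite optimization · Subsmoothness · Finite reduction · Sharp minima · Prevalence

**Mathematics Subject Classification** 90C34 · 90C31 · 49J52 · 28C20

## 1 Introduction

A system of inequalities $\phi_y(x)\le b(y)$, $y\in Y$, is described by the supremum function
$$\Phi_b(x):=\sup\{\phi_y(x)-b(y):\ y\in Y\},\qquad x\in\mathbb R^n. \tag{1.1}$$
We write $\Phi_{b,F}$ for the supremum over a subset $F$ of $Y$. This paper compares $\Phi_b$ with the functions $\Phi_{b,F}$ for finite $F$. The aim is to compare the problem
$$\min\ f_c(x):=f(x)-\langle c,x\rangle\quad\text{subject to }\ \phi_y(x)\le b(y)\quad\forall y\in Y, \tag{1.2}$$
denoted by $P(b,c)$, with the subproblem $P_F(b,c)$ that keeps only the constraints indexed by $F$.

Our standing assumptions are these:

- $n\ge2$, and $|\cdot|$ is the Euclidean norm;
- $Y$ is a nonempty compact Hausdorff space, $b\in C(Y)$ and $c\in\mathbb R^n$;
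- $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable;
- the family $\{\phi_y:y\in Y\}$ is *of class $C^s$* for some $s\ge1$, meaning that $y\mapsto\phi_y$ is continuous from $Y$ into $C^s(B)$ for every closed ball $B$.

For noninteger $s$, $C^s(B)$ is the usual Hölder space. For integer $s$, the last assumption says that the $x$-derivatives up to order $s$ are jointly continuous in $(x,y)$. No differentiability in $y$ is assumed.

An index $y$ is *active* at a feasible point $\bar x$ if $\phi_y(\bar x)=b(y)$. We call $\bar x$ *regular* if some $h$ satisfies $\langle\nabla\phi_y(\bar x),h\rangle<0$ for all active $y$. Our families are subsmooth in the sense of Zheng and Ng [20, Proposition 3.2]. By [20, Theorem 5.1], a regular local solution of $P(b,c)$ is therefore a Karush–Kuhn–Tucker point of $P_F(b,c)$ for some $F$ with at most $n+1$ elements. We study how far this conclusion can be strengthened. A local solution of $P(b,c)$ is called *reducible* if it is a local solution of $P_F(b,c)$ for some finite $F$.

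Zheng and Ng also characterized sharp minima. We call a feasible point $\bar x$ a *sharp minimum* if there are $\eta,R>0$ such that
$$\eta|x-\bar x|\le f_c(x)-f_c(\bar x)+R[\Phi_b(x)]_+\quad\text{for all $x$ near }\bar x. \tag{1.3}$$
This is their condition (SM) for the objective $f_c/R$.

For convex problems, finite reduction follows from Helly's theorem under mild assumptions; see Levin [14], Borwein [3] and the survey [18]. Without convexity it can fail even for analytic data. Take the unit sphere as $Y$, and let $\phi_y(x)=1-|x-2y|^2$, $b=0$ and $f=0$. For each $c\ne0$, the point $c/|c|$ is a regular local solution that is neither reducible nor sharp. The cause is the envelope-like effect of Kawasaki [12]. The classical reduction ansatz [9] accounts for this effect by letting the indices move with $x$. It is generic at local solutions when the data are smooth in $y$ as well [11], but the finite problem it produces is not a subproblem.

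Two earlier results on typical problems are close to ours. Nürnberger [17] proved density results for strong uniqueness in linear semi-infinite problems with continuous data. Spingarn and Rockafellar [19] obtained second order sufficient conditions for almost all $(b,c)$ when $Y$ is finite and the data are sufficiently smooth. For general $Y$ we understand "almost every $b$" in the sense of prevalence, and we consider the following assertion:
$$\text{for almost every $b$ and almost every $c$, all regular local solutions of $P(b,c)$ are reducible.} \tag{1.4}$$

We prove that (1.4) holds for all problems with a family of class $C^s$ if and only if
$$s\ge1+\frac n2 .$$
Thus stationarity in [20, Theorem 5.1] cannot be replaced by optimality for subsmooth data, even after a null set of problems is discarded. The smoothness needed for that replacement grows with the dimension. For example, class $C^2$ suffices in $\mathbb R^2$ but not in $\mathbb R^3$. For $n\ge3$, the same threshold decides whether the regular local solutions of almost all problems with a linear objective and concave constraint functions are sharp minima.

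The exponent has an informal explanation. A constraint whose gradient is at distance $\varepsilon$ from an active gradient matters at second order only when its slack is $O(\varepsilon^2)$. A bounded random perturbation can separate the best of $N$ competitors from the others by about $1/\log N$. For the gradients of a bounded set in $C^s$, at resolution $\varepsilon$, $\log N$ can be of order $\varepsilon^{-n/(s-1)}$. The two scales balance when $n/(s-1)=2$.

Section 3 approximates $[\Phi_b]_+$ by a finite maximum, and Sect. 4 deduces the positive result. Section 5 contains the counterexamples.

## 2 Preliminaries

A subset of $C(Y)$ is *shy* if it lies in a Borel set all of whose translates are null for one compactly supported Borel probability measure. Countable unions of shy sets are shy [5,10]. A property holds for *almost every* $b$, or is *prevalent*, if it fails only on a shy set. In $\mathbb R^n$, "almost every" refers to Lebesgue measure, denoted by $\operatorname{vol}$. In (1.4) the exceptional set of $c$ may depend on $b$. We put $\Phi_{b,\emptyset}=-\infty$.

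We use Rademacher's theorem, the area formula, and Alexandrov's theorem that a finite convex function has a second order Taylor expansion almost everywhere; see [7]. We also need the following estimate of Kolmogorov and Tikhomirov [13].

**Lemma 2.1** *Let $B\subset\mathbb R^n$ be a closed ball and $\sigma>0$. There is a constant $C$ such that, for $0<\varepsilon\le1$, the unit ball of $C^\sigma(B)$ is covered by at most $\exp(C\varepsilon^{-n/\sigma})$ sets of diameter at most $\varepsilon$ in the supremum norm.*

A function $g$ has *quadratic growth* at $\bar x$ if $g(x)\ge g(\bar x)+\kappa|x-\bar x|^2$ near $\bar x$ for some $\kappa>0$. The next two lemmas are standard.

**Lemma 2.2** *Let $g:\mathbb R^n\to\mathbb R$ be continuous. For almost every $c$, the function $g-\langle c,\cdot\rangle$ has quadratic growth at each of its local minimizers.*

*Proof* For each closed ball $B$ with rational center and radius, let $g_B^*(c):=\max_{x\in B}(\langle c,x\rangle-g(x))$. At almost every $c$, all these convex functions have second order expansions. Fix such a $c$ and a local minimizer $\bar x$. Choose $B$ so that $\bar x\in\operatorname{int}B$ is a minimizer over $B$. Then $\bar x=\nabla g_B^*(c)$, and for some $L>0$ and all small $e$,
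$$g_B^*(c+e)\le g_B^*(c)+\langle\bar x,e\rangle+L|e|^2 .$$
Combine this with $g(x)\ge\langle c+e,x\rangle-g_B^*(c+e)$ for $e=(x-\bar x)/(2L)$. Quadratic growth follows with $\kappa=1/(4L)$. ∎

**Lemma 2.3** *A regular local solution $\bar x$ of $P(b,c)$ is a local minimizer of $f_c+R[\Phi_b]_+$ for some positive integer $R$.*

*Proof* This is clear if no index is active. Otherwise take $h$ as in the definition of regularity. By compactness, there are $a>0$ and an open set $V$ containing the active indices such that, for $x$ near $\bar x$, we have $\langle\nabla\phi_y(x),h\rangle\le-a$ for $y\in V$ and $\phi_y(x)<b(y)$ for $y\notin V$. Hence $x+a^{-1}[\Phi_b(x)]_+h$ is feasible for $x$ near $\bar x$. The assertion follows because $f_c$ is locally Lipschitz. ∎

For a finite maximum, quadratic growth can be tested on a sequence of spheres. This is what allows us to reach the endpoint $s=1+n/2$.

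**Lemma 2.4** *Let $g=\max_i g_i$, where the finitely many functions $g_i$ are $C^2$ and vanish at $\bar x$. Suppose that $\kappa>0$, that $0<t_k\to0$, and that $g(x)\ge\kappa t_k^2$ whenever $|x-\bar x|=t_k$. Then $g$ has quadratic growth at $\bar x$.*

*Proof* Put $a_i=\nabla g_i(\bar x)$ and $H_i=\nabla^2g_i(\bar x)$. If the assertion fails, there are $\tau_m\downarrow0$ and unit vectors $h_m\to h$ with $g(\bar x+\tau_mh_m)\le o(\tau_m^2)$. Then $\langle a_i,h\rangle\le0$ for all $i$. When $\langle a_i,h\rangle=0$, Taylor's formula gives
$$\langle a_i,(h_m-h)/\tau_m\rangle+\tfrac12\langle H_ih,h\rangle\le o(1).$$
Fix $m$ so that all these left-hand sides are at most $\kappa/2$, and put $w=(h_m-h)/\tau_m$. Then
$$g(\bar x+\tau h+\tau^2w)\le\kappa\tau^2/2+o(\tau^2)\quad\text{as }\tau\downarrow0 .$$
For large $k$ this curve meets the sphere of radius $t_k$ at a parameter $\tau=t_k(1+o(1))$, a contradiction. ∎

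## 3 Finite approximation of the supremum function

For a closed ball $B$, define a continuous pseudometric on $Y$ by
$$\rho(y,y'):=\max_{x\in B}\big(|\phi_y(x)-\phi_{y'}(x)|+|\nabla\phi_y(x)-\nabla\phi_{y'}(x)|\big).$$
For $j\ge0$, let $N_j$ be the least number of closed $\rho$-balls of radius $2^{-j}$ that cover $Y$.

**Condition E** *The family is of class $C^2$, and $4^{-j}\log N_j\to0$ for every closed ball $B$.*

**Proposition 3.1** *Every family of class $C^{1+n/2}$ satisfies Condition E.*

*Proof* Since $n\ge2$, the family is of class $C^2$. Let $\delta>0$. The compact set $\{\phi_y:y\in Y\}$ is covered by finitely many balls of radius $\delta$ in $C^{1+n/2}(B)$. In each ball, apply Lemma 2.1 with $\sigma=n/2$ to the functions and to their first partial derivatives. This gives $\limsup_j4^{-j}\log N_j\le C\delta^2$, with $C$ independent of $\delta$. ∎

In the rest of this section we assume Condition E and fix $B$. Choose $K\ge1$ so that all the functions $\phi_y+\frac{K-1}2|\cdot|^2$ are convex on $B$. For $q\in\mathbb R^n$ put
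$$\psi_q(x):=\tfrac K2|x|^2-\langle q,x\rangle,\qquad x(b,q):=\operatorname*{argmin}_{B}\big([\Phi_b]_++\psi_q\big).$$
By strong convexity, $x(b,q)$ is unique, continuous in $(b,q)$ and $1$-Lipschitz in $q$. With $\bar x=x(b,q)$, the *slack* of an index is
$$S(y):=[\Phi_b(\bar x)]_+-\phi_y(\bar x)+b(y)\ge0 .$$

The next lemma is an isolation lemma in the tradition of [2,16]. Its proof combines exponential shifts, as used by Miller, Peng and Xu [15], with the Helly bound on support constraints [4,14]. That rough noise can make an envelope discrete is familiar from the convex and Lipschitz minorants of Brownian motion [1,8].

**Lemma 3.1** *Let $\sigma_j>0$ satisfy $\sum_{j\ge0}\sigma_j(1+\log N_j)<\infty$. There is a random element $\xi$ of a separable closed subspace of $C(Y)$ with the following property. Let $b_0\in C(Y)$, $q\in\mathbb R^n$, $j\ge0$ and $0<h\le\sigma_j$, and put $b=b_0+\xi$. With probability at least $1-2(n+1)h/\sigma_j$, the set $\{y:S(y)\le h\}$ is covered by at most $n+1$ sets of $\rho$-diameter at most $4\cdot2^{-j}$, each containing a zero of $S$.*

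*Proof* Let $z_{j,i}$, $1\le i\le N_j$, be the centers of a cover by balls of radius $2^{-j}$. Take a continuous $\theta:[0,\infty)\to[0,\infty]$ that vanishes on $[0,1]$ and is infinite on $[2,\infty)$. Put $\theta_{j,i}(y)=\theta(2^j\rho(y,z_{j,i}))$. With independent standard exponential variables $g_{j,i}$, define
$$\xi_j(y):=\min_{1\le i\le N_j}\big(\theta_{j,i}(y)-\sigma_jg_{j,i}\big),\qquad \xi:=\sum_{j\ge0}\xi_j .$$
Each $\xi_j$ belongs to $C(Y)$ and depends continuously on finitely many of the variables. Moreover,
$$\mathbb E\|\xi_j\|_\infty\le\sigma_j\,\mathbb E\max_ig_{j,i}\le\sigma_j(1+\log N_j).$$
So the series converges almost surely in a separable closed subspace.

Fix $b_0,q,j,h$. Put $W_0=0$ and, for $1\le i\le N_j$,
$$W_i(x):=\max_{y\in Y}\big(\phi_y(x)-b(y)+\xi_j(y)-\theta_{j,i}(y)\big)+\sigma_jg_{j,i}.$$
Then $[\Phi_b]_+=\max_{0\le i\le N_j}W_i$, and each $W_i+\psi_q$ is continuous and strongly convex on $B$. Let $\bar x=x(b,q)$ and $V=[\Phi_b(\bar x)]_++\psi_q(\bar x)$. For $i\ge1$, let $x^i$ minimize $\max_{l\ne i}W_l+\psi_q$ over $B$, with minimum value $V_i$, and set
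$$\Delta_i:=W_i(x^i)-\max_{l\ne i}W_l(x^i).$$

If $\Delta_i\le0$, then $x^i=\bar x$, and so
$$\Delta_i=W_i(\bar x)-[\Phi_b(\bar x)]_+. \tag{3.1}$$

If $\Delta_i>0$, then $V_i<V$. Indeed, $V_i=V$ would force $x^i=\bar x$ by uniqueness, and then $V=V_i+\Delta_i$. It follows that $W_i(\bar x)=[\Phi_b(\bar x)]_+$, since otherwise $\bar x$ would be a local, hence global, minimizer of the reduced function with value $V$. An index $y$ attaining $W_i(\bar x)$ then satisfies $\rho(y,z_{j,i})<2\cdot2^{-j}$ and $S(y)=0$.

The convex sets $\{x\in B:W_l(x)+\psi_q(x)<V\}$, $0\le l\le N_j$, have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. For $i$ outside this subfamily we have $V_i=V$. Hence $\Delta_i>0$ for at most $n+1$ values of $i$.

The variable $\Delta_i-\sigma_jg_{j,i}$ does not depend on $g_{j,i}$. Conditioning on the other variables gives $\mathbb P(\Delta_i\ge-h)\le e^{h/\sigma_j}\mathbb P(\Delta_i>0)$. Therefore
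$$\sum_i\mathbb P(-h\le\Delta_i\le0)\le(e^{h/\sigma_j}-1)(n+1)\le2(n+1)h/\sigma_j .$$

Suppose that no $\Delta_i$ lies in $[-h,0]$. Let $S(y)\le h$, and let $i$ attain the minimum defining $\xi_j(y)$. Then $\rho(y,z_{j,i})<2\cdot2^{-j}$ and $W_i(\bar x)\ge[\Phi_b(\bar x)]_+-h$. By (3.1), $\Delta_i>0$. So the balls of radius $2\cdot2^{-j}$ about the $z_{j,i}$ with $\Delta_i>0$ form the required cover. ∎

**Theorem 3.1** *Under Condition E there are $D>0$ and $0<t_k\to0$ with the following property. For almost every $b$ and almost every $q$, there is $F\subset Y$ with at most $n+1$ elements such that, for all large $k$,*
$$[\Phi_b(x)]_+\le[\Phi_{b,F}(x)]_++\frac{4D}{k}\,t_k^2\qquad\text{whenever }x\in B,\ |x-x(b,q)|<t_k. \tag{3.2}$$

*Proof* The numbers $a_j:=4^{-j}(1+\log N_j)$ tend to zero. So we can choose $j_k\ge k$ with
$$k^3\sum_{j=0}^{j_k}2^{-(j_k-j)/2}a_j\le2^{-k}\qquad(k\ge1).$$
Put $\delta_k=2^{-j_k}$, $D=\max\{8,\operatorname{diam}_\rho Y\}$, $t_k=k\delta_k/D$, and
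$$\sigma_j:=\sum_{k:\,j_k\ge j}k^32^{-(j_k-j)/2}4^{-j},\qquad h_{k,j}:=k\delta_k2^{-j}\quad(0\le j\le j_k).$$
Then $\sum_j\sigma_j(1+\log N_j)\le1$ and $h_{k,j}/\sigma_j\le k^{-2}2^{-(j_k-j)/2}$. The last bounds are summable over all pairs $(k,j)$.

Take $\xi$ from Lemma 3.1, fix $b_0$ and $q$, and let $b=b_0+\xi$ and $\bar x=x(b,q)$. By the Borel–Cantelli lemma, almost surely the covering property holds with $h=h_{k,j}$ for all large $k$ and all $j\le j_k$. Taking $j=j_k\to\infty$, we see that the zeros of $S$ fall into at most $n+1$ classes of the relation $\rho=0$. Let $F$ contain one index from each class.

If $F=\emptyset$, then $\Phi_b(\bar x)<0$ and (3.2) holds for large $k$. Otherwise let $y\in Y$, let $y'\in F$ be nearest to $y$, and put $L=\rho(y,y')$. For $x\in B$ with $|x-\bar x|<t_k$,
$$\phi_y(x)-b(y)\le\phi_{y'}(x)-b(y')+Lt_k-S(y). \tag{3.3}$$
If $L\le4\delta_k$, then $Lt_k\le4Dt_k^2/k$. If $L>4\delta_k$, let $j\ge0$ be least with $4\cdot2^{-j}<L$. Then $j\le j_k$ and $2^{-j}\ge L/D$, so the covering property gives $S(y)>h_{k,j}\ge Lt_k$. In both cases (3.3) yields (3.2).

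It remains to pass to prevalence. Let $\mathcal H$ be the set of pairs $(b,q)$ for which the conclusion holds. For fixed $l\le n+1$ and $k_0$, the tuples $(b,q,y_1,\dots,y_l)$ satisfying (3.2) with $F=\{y_1,\dots,y_l\}$ for all $k\ge k_0$ form a closed set. Since $Y^l$ is compact, $\mathcal H$ is an $F_\sigma$ set.

Let $\mathcal N$ be the Borel set of those $b$ whose section of $\mathcal H$ does not have full measure. By Fubini's theorem, $\mathbb P(b_0+\xi\in\mathcal N)=0$ for every $b_0$. The law of $\xi$ is tight. Conditioning it on a compact set of positive probability shows that $\mathcal N$ is shy. ∎

## 4 Semi-infinite optimization problems at or above the threshold

We transfer Theorem 3.1 from $q$ to $c$ by a Lipschitz parametrization of the graph of the subdifferential. This device was used for generic results by Drusvyatskiy and Lewis [6].

**Theorem 4.1** *Suppose that the family is of class $C^{1+n/2}$ or, more generally, satisfies Condition E. For almost every $b$ and almost every $c$, each regular local solution $\bar x$ of $P(b,c)$ has the following properties.*

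(i) *There are $R>0$ and a set $F$ of at most $n+1$ active indices such that $f_c+R[\Phi_{b,F}]_+$ has quadratic growth at $\bar x$. In particular, $\bar x$ is a strict local solution of $P_F(b,c)$.*

(ii) *If $f$ and all $\phi_y$ are concave, then $\bar x$ is a sharp minimum of $P_F(b,c)$ and of $P(b,c)$.*

*Proof* Almost every $b$ satisfies Theorem 3.1 for all balls $B$ centered at $0$ with positive integer radius. Fix such a $b$. For each of these balls and each positive integer $R$, the map
$$q\mapsto\nabla f(x(b,q))+R\big(q-Kx(b,q)\big) \tag{4.1}$$
is Lipschitz, so it sends the exceptional set of $q$ to a null set. Take $c$ outside these countably many null sets, and outside the exceptional sets of Lemma 2.2 for the functions $f+R[\Phi_b]_+$.

Let $\bar x$ be a regular local solution. Take $R$ from Lemma 2.3, and take $B$ with $\bar x\in\operatorname{int}B$. Local minimality implies that
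$$q:=K\bar x+(c-\nabla f(\bar x))/R$$
is a subgradient at $\bar x$ of the function $[\Phi_b]_++\frac K2|\cdot|^2$, which is convex on $B$. Thus $\bar x=x(b,q)$, and (4.1) sends $q$ to $c$. So $q$ is not exceptional, and (3.2) holds for some $F$. Inactive indices do not affect $[\Phi_{b,F}]_+$ near $\bar x$, and we remove them from $F$.

By the choice of $c$, the function $f_c+R[\Phi_b]_+$ has quadratic growth at $\bar x$, say with constant $\kappa$. Put $g=f_c-f_c(\bar x)+R[\Phi_{b,F}]_+$. For large $k$, (3.2) gives
$$g(x)\ge\Big(\frac\kappa4-\frac{4DR}k\Big)t_k^2\qquad\text{when }|x-\bar x|=t_k/2 .$$
Since $g$ is a finite maximum of $C^2$ functions vanishing at $\bar x$, Lemma 2.4 proves (i).

For (ii), consider the continuous, positively homogeneous function
$$\ell(e):=\langle\nabla f_c(\bar x),e\rangle+R\Big[\max_{y\in F}\langle\nabla\phi_y(\bar x),e\rangle\Big]_+ .$$
By concavity and (i), $\ell(e)\ge g(\bar x+e)>0$ for small $e\neq0$. Hence $\ell(e)\ge2\eta|e|$ for some $\eta>0$ and all $e$. Since $g(\bar x+e)=\ell(e)+o(|e|)$, inequality (1.3) holds with $\Phi_{b,F}$, and therefore with $\Phi_b$. ∎

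## 5 Semi-infinite optimization problems below the threshold

In the counterexamples $f=0$. Let $\mathcal B$ be the set of $b\in C(Y)$ with the following property: for a set of $c$ of positive outer measure, $P(b,c)$ has a regular strict local solution that is neither reducible nor a sharp minimum. To show that $\mathcal B$ is not shy, we must find a suitable translate of every compactly supported probability measure on $C(Y)$.

The first lemma, an instance of the Pasch–Hausdorff envelope, lets us translate by a discontinuous function.

**Lemma 5.1** *Suppose that $\sup_{\mathbb R^n}|\phi_y-\phi_{y'}|$ is finite and continuous in $(y,y')$. Let $\mathcal K\subset C(Y)$ be compact, and let $\beta:Y\to(-\infty,+\infty]$ be proper and lower semicontinuous. There is $b_0\in C(Y)$ such that, for $\xi\in\mathcal K$ and $b=b_0+\xi$,*
$$\Phi_b=\sup_{y\in Y}\big(\phi_y-\beta(y)-\xi(y)\big). \tag{5.1}$$
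*Moreover, each $\phi_{y'}-b(y')$ is majorized on $\mathbb R^n$ by one of the functions on the right.*

*Proof* By the Arzelà–Ascoli theorem,
$$\varrho(y,y'):=\sup_{\mathbb R^n}|\phi_y-\phi_{y'}|+\sup_{\xi\in\mathcal K}|\xi(y)-\xi(y')|$$
is a continuous pseudometric. The function $b_0(y'):=\min_y(\beta(y)+\varrho(y,y'))$ is finite and $1$-Lipschitz for $\varrho$, hence continuous. If $y$ attains the minimum, then $\phi_{y'}-b(y')\le\phi_y-\beta(y)-\xi(y)$. Together with $b_0\le\beta$, this proves both assertions. ∎

**Lemma 5.2** *Suppose that for every compactly supported Borel probability measure $\mu$ on $C(Y)$ there are $b_0\in C(Y)$ and $p\in\mathbb R^n$ with the following property. For each $\xi$ in a set of positive $\mu$-measure, and with $b=b_0+\xi$, there is a measurable set $G$ of positive volume at each point $x$ of which:*

(A) *$\Phi_b(x+e)\ge\Phi_b(x)+\langle x+p,e\rangle+\frac14|e|^2$ for all small $e$;*

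(B) *for every finite $F$ there are arbitrarily small $e\perp x+p$ with $\Phi_{b,F}(x+e)<\Phi_b(x)$.*

*Then $\mathcal B$ is not shy.*

*Proof* Fix such $b$ and $G$. The function $\Phi_b$ is locally Lipschitz. After removing a null set, we may assume that it is differentiable on $G$ and that $-p\notin G$. By (A), $\nabla\Phi_b(x)=x+p$ on $G$.

Let $x\in G$ and $\lambda>0$, and put $c=\lambda(x+p)$ and $t=\Phi_b(x)$. By (A), $x$ is a strict local solution of $P(b+t,c)$. Each active function touches $\Phi_b-t$ from below at $x$, so it has gradient $x+p\ne0$. Thus $x$ is regular. For $e\perp c$, the right side of (1.3) for this problem, evaluated at $x+e$, is $o(|e|)$. So $x$ is not sharp.

The points $x+e$ in (B) are strictly feasible for $P_F(b+t,c)$ and have the same objective value as $x$. A small step from them in the direction $c$ lowers the objective. So $x$ is not reducible.

The locally Lipschitz map $(x,\lambda)\mapsto(\lambda(x+p),\Phi_b(x))$ has Jacobian determinant $-\lambda^{n-1}|x+p|^2\ne0$ on $G\times(0,\infty)$. By the area formula, the image of this set has positive measure in $\mathbb R^{n+1}$. Hence $b+t\in\mathcal B$ for a set of $t$ of positive measure.

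Now let $\mathcal N\supset\mathcal B$ be Borel and let $\mu$ be given. The Borel set $\{(\xi,t):b_0+\xi+t\in\mathcal N\}$ has positive product measure. By Fubini's theorem, $\mu(\mathcal N-b_0-t)>0$ for some $t$. ∎

In both constructions, an index $y$ records independent local choices in many small cubes. A bounded perturbation can dictate only a small proportion of these choices. At most locations the remaining freedom suffices to produce a curved envelope.

**Theorem 5.1** *Let $n\ge3$. There is a family of strongly concave functions, indexed by a Cantor set and of class $C^s$ for every $s<1+n/2$, for which $\mathcal B$ is not shy.*

*Proof* *Step 1: the family.* For $j\ge1$ put
$$\sigma_j=4^{-j}j^{-5},\qquad m_j=\lceil\sigma_j^{-1/n}\rceil .$$
Let $\mathcal Q_j$ be the division of $[0,1]^n$ into cubes of side $1/m_j$. Each has volume at most $\sigma_j$. For $Q\in\mathcal Q_j$, let $x_Q$ be its center. Its *core* is the concentric closed cube of side $(1-\frac1{4nj^2})/m_j$. Choose $\chi_{j,Q}\in C_c^\infty(\operatorname{int}Q)$ equal to $1$ near the core, with derivatives of order $l$ bounded by $C_l(j^2m_j)^l$.

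Let $Y$ consist of all arrays $y=(y_{j,Q})$ with $j\ge1$, $Q\in\mathcal Q_j$ and $y_{j,Q}\in\{0,1\}^n$, with the product topology. We call $j$ the *level* of the coordinate $(j,Q)$. Define
$$u_y(x):=\sum_{j\ge1}2^{-j}\sum_{Q\in\mathcal Q_j}\chi_{j,Q}(x)\langle y_{j,Q},x-x_Q\rangle .$$
The $j$th term depends on finitely many coordinates and has $C^s$ norm at most $C_s2^{-j}j^{2s}m_j^{s-1}$. These bounds are summable when $2(s-1)/n<1$. So $\{u_y\}$ is of class $C^s$ for all $s<1+n/2$. As $n\ge3$, the Hessians are uniformly bounded. Choose $K>0$ so that
$$\phi_y:=u_y-\tfrac K2|\cdot|^2\quad\text{satisfies}\quad\nabla^2\phi_y\preceq-I\quad\text{for all }y .$$

Let $\Omega$ be the compact set of points that lie in a core at every level. Then $\operatorname{vol}\Omega\ge1-\sum_j\frac1{4j^2}>\frac12$. For $x\in\Omega$, let $Q_j(x)\in\mathcal Q_j$ be the cube containing $x$. We call the pairs $(j,Q_j(x))$ the *coordinates at $x$*. Then
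$$\nabla\phi_y(x)=\sum_{j\ge1}2^{-j}y_{j,Q_j(x)}-Kx\qquad(x\in\Omega). \tag{5.2}$$

*Step 2: locations that the perturbation does not control.* Let $\mu$ have compact support $\mathcal K$. Choose $M>0$ with $\max\xi-\min\xi\le M/4$ for all $\xi\in\mathcal K$. Define
$$d(y,z):=M\sum_{j\ge1}\sigma_j\,\#\{Q\in\mathcal Q_j:y_{j,Q}\ne z_{j,Q}\},\qquad \hat\xi(z):=\min_{y\in Y}\big(\xi(y)+d(y,z)\big).$$
The function $d$ takes values in $[0,\infty]$, is lower semicontinuous and satisfies the triangle inequality. Hence
$$|\hat\xi(z)-\hat\xi(z')|\le d(z,z'). \tag{5.3}$$

Call $(\xi,z,x)\in\mathcal K\times Y\times\Omega$ *good* if some minimizer in the definition of $\hat\xi(z)$ agrees with $z$ in all coordinates at $x$. This is a Borel condition, since it equates a constrained and an unconstrained minimum, both lower semicontinuous in $(\xi,z,x)$.

Every minimizer $y$ has $d(y,z)\le M/4$. So the cubes on which it differs from $z$ have total volume at most $1/4$. Consequently,
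$$\operatorname{vol}\{x\in\Omega:(\xi,z,x)\text{ is good}\}\ge\tfrac14\qquad\text{for all }\xi\in\mathcal K,\ z\in Y. \tag{5.4}$$

For $v\in[0,1)^n$, write $v=\sum_j2^{-j}v_j$ in binary, with $v_j\in\{0,1\}^n$ and terminating expansions where there is a choice. Let $z[x,v]$ be $z$ with the coordinate $(j,Q_j(x))$ replaced by $v_j$, for every $j$. If $z$ and $v$ are independent and uniformly distributed, then $z[x,v]$ is uniformly distributed on $Y$ for each fixed $x$. By (5.4), the quadruples $(\xi,z,x,v)$ for which $(\xi,z[x,v],x)$ is good have measure at least $1/4$.

For fixed $x$, substitute $v=(K+1)x+p$. Fubini's theorem then provides $z$ and $p$ such that, with
$$v(x):=(K+1)x+p,\qquad\Omega_0:=\{x\in\Omega:v(x)\in[0,1)^n\},\qquad\zeta(x):=z[x,v(x)],$$
the set
$$\mathcal G:=\{(\xi,x)\in\mathcal K\times\Omega_0:(\xi,\zeta(x),x)\text{ is good}\}$$
has positive $\mu\otimes\operatorname{vol}$ measure.

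*Step 3: $\zeta$ is flat to second order.* By the Borel–Cantelli lemma, for almost every $x\in\Omega_0$ the distance from $v(x)$ to the boundaries of the dyadic cubes of side $2^{-j}$ is at least $\kappa(x)2^{-j}j^{-2}$ for all $j$, with $\kappa(x)>0$. The distance from $x$ to the boundary of $Q_j(x)$ is at least $1/(8nj^2m_j)$, and $m_j=O(2^j)$.

We can therefore choose $\kappa>0$ and a compact set $Z\subset\Omega_0$ such that $\mathcal G\cap(\mathcal K\times Z)$ has positive measure and, for $x,x'\in Z$,
$$|x-x'|<\kappa2^{-j}j^{-2}\quad\Longrightarrow\quad\zeta(x)\text{ and }\zeta(x')\text{ agree at all levels}\le j .$$
In particular, $\zeta$ is continuous on $Z$.

At each level, $\zeta(x)$ and $\zeta(x')$ differ in at most two coordinates. If $j$ is the first level at which they differ, then
$$d(\zeta(x),\zeta(x'))\le2M\sum_{i\ge j}\sigma_i\le3M\sigma_j\le\frac{3M}{\kappa^2j}|x-x'|^2 .$$
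Here $j\to\infty$ as $|x-x'|\to0$. Replace $Z$ by a compact piece of small diameter over which $\mathcal G$ still has positive measure. Then, for $x,x'\in Z$,
$$d(\zeta(x),\zeta(x'))\le|x-x'|^2\qquad\text{and}\qquad d(\zeta(x),\zeta(x'))=o(|x-x'|^2). \tag{5.5}$$

*Step 4: the right-hand side.* Put $\Psi(x)=\frac12|x|^2+\langle p,x\rangle$. Let $\Gamma$ be the compact set of pairs $(x,y)\in Z\times Y$ such that $y$ agrees with $\zeta(x)$ in all coordinates at $x$. For such a pair, (5.2) gives $\nabla\phi_y(x)=v(x)-Kx=\nabla\Psi(x)$. Since $\nabla^2(\phi_y-\Psi)\preceq-2I$,
$$(\phi_y-\Psi)(x')\le(\phi_y-\Psi)(x)-|x'-x|^2\qquad\forall x'\in\mathbb R^n. \tag{5.6}$$

Apply Lemma 5.1 to the proper lower semicontinuous function
$$\beta(y):=\inf\{(\phi_y-\Psi)(x)+d(y,\zeta(x)):\ (x,y)\in\Gamma\},$$
where $\inf\emptyset=+\infty$. Let $\xi\in\mathcal K$ and $b=b_0+\xi$. For $x'\in Z$, relations (5.1), (5.6), (5.3) and (5.5) give
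$$\begin{aligned}
(\Phi_b-\Psi)(x')&=\sup_{(x,y)\in\Gamma}\big[(\phi_y-\Psi)(x')-(\phi_y-\Psi)(x)-\xi(y)-d(y,\zeta(x))\big]\\
&\le\sup_{x\in Z}\big[-|x'-x|^2-\hat\xi(\zeta(x))\big]\\
&\le-\hat\xi(\zeta(x')).
\end{aligned}$$
Equality holds on $G_\xi:=\{x'\in Z:(\xi,x')\in\mathcal G\}$: take $x=x'$ and the minimizer $y$ supplied by goodness. By (5.3) and (5.5),
$$(\Phi_b-\Psi)(x')-(\Phi_b-\Psi)(x)=o(|x'-x|^2)\qquad(x,x'\in G_\xi). \tag{5.7}$$

The set $G_\xi$ has positive volume for a set of $\xi$ of positive $\mu$-measure. The Hessians of the $\phi_y$ are uniformly bounded, so $\Phi_b$ becomes convex after adding a quadratic. Thus almost every $x\in G_\xi$ is a density point of $G_\xi$ at which $\Phi_b$ has a second order expansion. At such a point $G_\xi$ approaches $x$ from every direction, so (5.7) forces the linear and quadratic terms of $\Phi_b-\Psi$ to vanish. That is,
$$\Phi_b(x+e)=\Phi_b(x)+\langle x+p,e\rangle+\tfrac12|e|^2+o(|e|^2).$$
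This proves (A).

If $\phi_y(x)-b(y)=\Phi_b(x)$, then $\nabla\phi_y(x)=x+p$. Strong concavity gives $\phi_y(x+e)-b(y)\le\Phi_b(x)-\frac12|e|^2$ for $e\perp x+p$. Each other function $\phi_y-b(y)$ stays below $\Phi_b(x)$ near $x$. So (B) holds, and Lemma 5.2 applies. ∎

In the plane, Theorem 4.1 rules out a counterexample of class $C^2$. We use movable plateaus in place of the binary expansion of the gradient.

**Theorem 5.2** *Let $n=2$. There is a family, indexed by a Cantor set and of class $C^s$ for every $s<2$, for which $\mathcal B$ is not shy.*

*Proof* *Step 1: the family.* Choose integers $4\le k_j\le j+3$ $(j\ge1)$ such that every integer $k\ge4$ occurs infinitely often. Put
$$r_j=2^{-j},\qquad\gamma_j=r_j/k_j^2,\qquad\sigma_j=\gamma_j^2/16 .$$
Let $\mathcal Q_j$ be the division of $[0,1]^2$ into squares of side $r_j$. Divide each square into $k_j^2$ closed *tiles* of level $j$, of side $r_j/k_j$.

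For each such tile $T$, choose a smooth $\chi_{j,T}:\mathbb R^2\to[0,1]$ that equals $1$ on $T$ and vanishes at points whose $\ell_\infty$-distance from $T$ is at least $\gamma_j$. Its derivatives of order $l$ can be bounded by $C_l\gamma_j^{-l}$. Put $\chi_{j,\emptyset}=0$.

Let $Y$ be the product space of arrays $y=(y_{j,Q})$, where $y_{j,Q}$ is a tile of $Q\in\mathcal Q_j$ or $\emptyset$. We say that $y$ *chooses* these tiles. Define
$$u_{j,y}:=-r_j^2\prod_{Q\in\mathcal Q_j}(1-\chi_{j,y_{j,Q}}),\qquad\phi_y:=\tfrac12|\cdot|^2+\sum_{j\ge1}u_{j,y}.$$
Then $-r_j^2\le u_{j,y}\le0$, and $u_{j,y}=0$ on the chosen tiles of level $j$. Near any point at most four factors differ from $1$. So the $C^s$ norm of $u_{j,y}$ is at most $C_sk_j^{2s}2^{-j(2-s)}$, and the family is of class $C^s$ for all $s<2$.

*Step 2: the right-hand side.* Let $\mu$ have compact support $\mathcal K$. Let $w_j$ be the supremum of $|\xi(y)-\xi(y')|$ over $\xi\in\mathcal K$ and pairs $y,y'$ differing only at level $j$. By equicontinuity, $w_j\to0$. Choose an infinite set $J$ of levels such that
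$$\sum_{j\in J}\frac8{k_j}\le\frac14,\qquad\sum_{j\in J}800\,k_j^6\nu_jw_j\le\frac14,\qquad\sum_{l\in J,\,l>j}r_l^2\le\sigma_j\quad(j\in J), \tag{5.8}$$
where $\nu_j:=\prod_{l\in J,\,l<j}(k_l/r_l)^2$. This is done inductively: at each stage first fix the next value $k$, and then take $j$ sufficiently large with $k_j=k$.

Let $Y'$ be the closed set of arrays that have a tile in every coordinate of level in $J$ and $\emptyset$ in all other coordinates. For $y,z\in Y'$ put
$$d(y,z):=\sum_{j\in J}\sigma_j\,\#\{Q\in\mathcal Q_j:y_{j,Q}\ne z_{j,Q}\}.$$
For a point $z\in Y'$ to be selected below, apply Lemma 5.1 with $\beta=d(\cdot,z)$ on $Y'$ and $\beta=+\infty$ elsewhere. For $b=b_0+\xi$ we obtain $\Phi_b=\frac12|\cdot|^2+U-\sum_{j\notin J}r_j^2$, where
$$U(x):=\max_{y\in Y'}\Big(\sum_{j\in J}u_{j,y}(x)-\xi(y)-d(y,z)\Big). \tag{5.9}$$

*Step 3: most tiles are cheap to choose.* Fix $\xi\in\mathcal K$ and $j\in J$. There are $\nu_j$ sequences $\pi=(T_l)_{l\in J,\,l<j}$ consisting of one tile at each earlier level of $J$. For each of them put
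$$A_\pi(y):=\xi(y)+\sum_{l\in J,\,l<j}r_l^2\,\mathbf 1[y\text{ does not choose }T_l],\qquad m_\pi(z):=\min_{y\in Y'}\big(A_\pi(y)+d(y,z)\big).$$
A tile $T$ of level $j$ is *expensive* if, for some $\pi$,
$$\min\{A_\pi(y)+d(y,z):\ y\in Y'\text{ chooses }T\}>m_\pi(z)+2\sigma_j. \tag{5.10}$$

For any $z'\in Y'$, a minimizer defining $m_\pi(z')$ differs from $z'$ in at most $w_j/\sigma_j$ coordinates of level $j$. Otherwise, resetting that level to $z'$ would lower the value.

Now let $T$ be a tile of $Q$, and let $z'$ be $z$ with the coordinate $(j,Q)$ set to $T$. If a minimizer for $z'$ chooses $T$, then the left side of (5.10) is at most $m_\pi(z')+\sigma_j\le m_\pi(z)+2\sigma_j$. So (5.10) implies that every minimizer for $z'$ differs from $z'$ at $(j,Q)$.

If $z\in Y'$ and the level-$j$ tile $T$ are independent and uniform, then so are $z'$ and $Q$. Hence (5.10) has probability at most $w_jr_j^2/\sigma_j$. Summing over $\pi$, the expected area of the expensive tiles of level $j$ is at most $16k_j^4\nu_jw_j$.

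Let $G(\xi,z)$ consist of the points $x\in[0,1]^2$ that satisfy, for every $j\in J$:

- $x$ is at distance at least $2\gamma_j$ from the boundary of each tile of level $j$;
- $x$ is at distance at least $3r_j$ from each expensive tile of level $j$.

The first requirement removes area at most $8/k_j$. The $3r_j$-neighborhood of a tile has at most $49k_j^2$ times its area. By (5.8), the mean of $\operatorname{vol}G(\xi,z)$ over $z$ is at least $1/2$. All these conditions are Borel in $(\xi,z,x)$, because both minima in (5.10) are lower semicontinuous in $(\xi,z)$. By Fubini's theorem we can fix $z$ so that $\operatorname{vol}G(\xi,z)>0$ for a set of $\xi$ of positive $\mu$-measure.

*Step 4: verification of* (A) *with $p=0$.* Let $x\in G(\xi,z)$. For $l\in J$, let $T_l(x)$ be the tile of level $l$ containing $x$. If $|x'-x|<\gamma_l$, then
$$u_{l,y}(x')=-r_l^2\,\mathbf 1[y\text{ does not choose }T_l(x)]. \tag{5.11}$$

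Let $x'\in[0,1]^2$ with $x'\ne x$. Let $j\in J$ be least with $|x'-x|\ge\gamma_j$, and take $\pi=(T_l(x))_{l\in J,\,l<j}$. By (5.11) and $u_{l,y}\le0$, we have $U(x)\le-m_\pi(z)$. Let $T$ be a tile of level $j$ containing $x'$. If $T$ is not expensive, then (5.8) and (5.11) give
$$U(x')\ge-m_\pi(z)-3\sigma_j\ge U(x)-\tfrac14|x'-x|^2. \tag{5.12}$$
If $T$ is expensive, then $|x'-x|\ge3r_j$, and
$$U(x')\ge-m_\pi(z)-r_j^2-\sigma_j\ge U(x)-\tfrac14|x'-x|^2 .$$
Since $x$ is interior to $[0,1]^2$, (A) follows.

*Step 5: verification of* (B). Let $j\in J$ and $\pi=(T_l(x))_{l\in J,\,l<j}$. The tile $T_j(x)$ is not expensive, so $U(x)\ge-m_\pi(z)-3\sigma_j$ as in (5.12). An index that does not choose $T_j(x)$ contributes at most $-m_\pi(z)-r_j^2$ to (5.9), which is smaller. Hence every maximizer $y$ in (5.9) satisfies $u_{j,y}(x)=0$ for all $j\in J$.

By the last assertion of Lemma 5.1, it suffices to treat finitely many functions $\phi_y-\beta(y)-\xi(y)$ with $y\in Y'$. Those that are below $\Phi_b(x)$ at $x$ remain so nearby. Let $F$ be the finite set of the other indices; they are maximizers in (5.9).

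For $j\in J$, take a segment of length $r_j$ that starts at $x$ and is orthogonal to $x$. For each $y\in F$, it meets the supports of at most nine functions $\chi_{j,y_{j,Q}}$. Each support has diameter at most $2r_j/k_j$. By (5.8), $k_j>18\,\#F$ for all large $j\in J$. The segment then contains a point $x+e$ at which $u_{j,y}=-r_j^2$ for all $y\in F$. Therefore
$$\phi_y(x+e)-\phi_y(x)\le\tfrac12|e|^2-r_j^2<0\qquad\forall y\in F .$$
Since $|e|\le r_j\to0$, (B) holds, and Lemma 5.2 applies. ∎

Theorems 4.1, 5.1 and 5.2 together give the announced characterization.

**Corollary 5.1** *Let $n\ge2$ and $s\ge1$. The following statements* (i) *and* (ii) *are equivalent. If $n\ge3$, they are also equivalent to* (iii).

(i) *$s\ge1+n/2$.*

(ii) *Assertion* (1.4) *holds for every compact Hausdorff index space, every family of class $C^s$ and every $C^2$ objective $f$.*

(iii) *For every compact Hausdorff index space and every family of concave functions of class $C^s$, with $f=0$, all regular local solutions of $P(b,c)$ are sharp minima for almost every $b$ and almost every $c$.*

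**Remark** The counterexamples can be indexed by $[0,1]$. Embed the Cantor set in $[0,1]$ so that it contains both endpoints, and extend $y\mapsto\phi_y$ affinely across the gaps. This preserves the class $C^s$ and the Hessian bounds. The proofs then apply with $\beta=+\infty$ on the gaps.

**Remark** A jointly continuous family that is bounded in $C^s(B)$ for every $B$, for some $s>1+n/2$, is of class $C^{1+n/2}$ by compact embedding, so Theorem 4.1 covers it. At $s=1+n/2$ our proof uses continuity in the $C^s$ norm, and we do not know whether boundedness suffices. We have also not determined the smallest $s$ for which (iii) holds when $n=2$.
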